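# A Short Proof of the Learning Rate for ℓ¹-Regularized Ranking with Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Wu obtained a learning rate for kernel ranking rules with a convex loss and an ℓ¹-penalty. We give an elementary, self-contained proof, whose main step is one union bound over the dilates of a single net. The proof also removes the logarithmic factor, the loss of ε in the exponent, and one of the assumptions.

## 1. Introduction

A ranking rule looks at two objects and predicts which of them has the larger label. We study how quickly such a rule can be learned, in the statistical model of [1].

Let $\mathcal X$ be a subset of a Euclidean space, and let $Z=(X,Y)$ take values in $\mathcal X\times\mathbb R$. Let $Z'$ and the sample $\mathbf z=(Z_1,\dots,Z_n)$, $n\ge2$, consist of independent copies of $Z$. A measurable function $f:\mathcal X^2\to\mathbb R$ ranks $x$ above $x'$ when $f(x,x')\ge0$. It is *antisymmetric* if $f(x,x')=-f(x',x)$.

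**Definition 1.** A *ranking loss* is a convex function $\phi:\mathbb R\to[0,\infty)$ that has a negative derivative at $0$ and whose smallest zero is $1$.

Fix such a loss. For $z=(x,y)$ and $z'=(x',y')$, write

$$\varphi_f(z,z')=\phi\big(\operatorname{sign}(y-y')f(x,x')\big),\qquad U_n\xi=\frac1{n(n-1)}\sum_{i\ne j}\xi(Z_i,Z_j).$$

The risk of $f$ is $Q(f)=\mathbb E\varphi_f(Z,Z')$, and its empirical risk is $Q_n(f)=U_n\varphi_f$. Let $f_\phi$ minimize $Q$ among measurable antisymmetric functions, and put $Q^*=Q(f_\phi)$.

Let $K$ be a Mercer kernel (continuous, symmetric and positive semidefinite) on $\mathcal X^2$ such that

$$K\big((u,u'),(x,x')\big)=K\big((u',u),(x',x)\big).\tag{1}$$

We write $K_\sigma=K(\sigma,\cdot)$ and suppose that $\kappa=\sup_\sigma K(\sigma,\sigma)<\infty$, so that $|K|\le\kappa$. The hypothesis space and the penalty are

$$\mathcal H^{\rm as}_{K,\mathbf z}=\Big\{\sum_{i,j=1}^n a_{ij}K_{(X_i,X_j)}:a_{ij}=-a_{ji}\Big\},\qquad \Omega_{\mathbf z}(f)=\inf\Big\{\sum_{i,j}|a_{ij}|:f=\sum_{i,j}a_{ij}K_{(X_i,X_j)}\Big\}.$$

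By (1), the members of this space are antisymmetric. For $\lambda>0$, the algorithm returns

$$f_{\mathbf z,\lambda}\in\arg\min_{f\in\mathcal H^{\rm as}_{K,\mathbf z}}\{Q_n(f)+\lambda\Omega_{\mathbf z}(f)\},\qquad g_n=\pi(f_{\mathbf z,\lambda}),\tag{2}$$

where $\pi(f)=\max\{-1,\min\{1,f\}\}$ denotes clipping.

Chen and Wu [2, Theorem 8] bounded $Q(g_n)-Q^*+\lambda\Omega_{\mathbf z}(f_{\mathbf z,\lambda})$. Their proof splits $Q_n$ by Hoeffding's decomposition. It imports a uniform relative deviation bound for the linear part, inequalities of Arcones and Giné [3, 4] for the degenerate part, and a bound on how densely the sample fills $\mathcal X$. It then shrinks a ball containing $f_{\mathbf z,\lambda}$ by the iteration of Steinwart and Scovel [5].

Our proof needs none of these. The reason is that a norm penalty and a discretization error scale in the same way. Multiplying a net of mesh $c\lambda$ in the unit ball by $r$ gives a net of mesh $c\lambda r$ in the ball of radius $r$, with the same number of points. For small $c$, the penalty $\lambda r$ absorbs this error. Thus one net serves all radii, and concentration is needed only for finitely many fixed functions. The inequalities of Jensen, Markov and Minkowski then suffice.

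We know of no other proof of the theorem in [2], but there are related results for other algorithms. Steinwart, Hush and Scovel [6] avoid iteration for clipped regularized risk minimizers by means of localized empirical process bounds. Lei and Shi [7] obtain sharper rates for ranking with a squared Hilbert norm penalty, using local Rademacher averages, peeling and U-process theory. Rejchel [8] treats the Lasso for ranking over a finite dictionary under a compatibility condition, using a concentration inequality for suprema.

Several of our ingredients are borrowed. Lemma 10 is Hoeffding's permutation argument [9], which is applied to ranking in [1, 8]. Combining Bernstein's inequality with a variance condition on a finite class is standard [10, Chapter 7]. Charging discretization error to a penalty is the idea of the variable-distortion covers of Huang, Cheang and Barron [11], and equally spaced ℓ¹-radii appear in [12]. Moving kernel centres to sample points comes from [13, 14], and its antisymmetric form from [2]. Splitting an unbounded loss into a clipped part and a nonnegative remainder appears in [15, 10]. Our contribution is the reduction of the theorem to one finite class and to a moment bound for the distance from one point to the sample.

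Section 2 states the theorem and decomposes the error. Sections 3 and 4 bound the hypothesis error and the sample error, and Section 5 adds the bounds.

## 2. Assumptions and Main Results

We number the assumptions as in [2]. Put

$$\xi_f=\varphi_f-\varphi_{f_\phi},\qquad \mathcal E(f)=\mathbb E\xi_f=Q(f)-Q^*,\qquad \mathcal E_n(f)=U_n\xi_f.$$

Note that $\mathcal E(f)\ge0$ for antisymmetric $f$.

**Assumption 2.** For some $\alpha\in[0,1]$ and $c_1>0$, every measurable antisymmetric $f$ with $|f|\le1$ satisfies $\mathbb E\xi_f^2\le c_1\mathcal E(f)^\alpha$.

**Definition 3.** The space $\mathcal H^{\rm as}$ consists of the antisymmetric functions $f=\sum_{i\ge1}a_iK_{\sigma_i}$ with $\sigma_i\in\mathcal X^2$ and $\sum|a_i|<\infty$. The norm $\|f\|$ is the infimum of $\sum|a_i|$ over all such expansions, and $B_1$ is the closed unit ball.

**Assumption 4.** For some $\beta,c_2>0$ and all $\lambda>0$, we have $\inf_{f\in\mathcal H^{\rm as}}\{\mathcal E(f)+\lambda\|f\|\}\le c_2\lambda^\beta$.

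**Assumption 5.** For some $\gamma\in(0,1)$, $\theta\ge1$ and $c_3,c_4>0$,

(i) $\|K_\sigma-K_{\sigma'}\|_\infty\le c_3|\sigma-\sigma'|^\gamma$ for all $\sigma,\sigma'\in\mathcal X^2$;

(ii) $\phi(v)\le c_4(1+|v|)^\theta$ for all $v\in\mathbb R$.

**Assumption 6.** For some $\tau,c_5>0$, we have $\mathbb P(|X-x|<r)\ge c_5r^\tau$ whenever $x\in\mathcal X$ and $0<r\le1$.

**Assumption 7.** For some $s,c_7>0$ and all $r>0$, the set $B_1$ can be covered by at most $\exp(c_7r^{-s})$ balls of radius $r$ in the norm $\|\cdot\|_\infty$.

Each of these is implied by its counterpart in [2]. That paper also requires $s<1$ and a covering bound for $\mathcal X$, which we do not need.

**Theorem 8.** *Under Assumptions 2 and 4–7, let $\lambda=n^{-\mu}$, where*

$$\mu=\min\Big\{\frac{\gamma/\tau}{\beta+(1-\beta)\theta},\ \frac1{\beta+(1-\beta)\theta},\ \frac1{(2-\alpha)\beta+s}\Big\}.$$

*There is a constant $C$, independent of $n$ and $t$, such that for every $t\ge1$, with confidence at least $1-4e^{-t}$,*

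$$Q(g_n)-Q^*+\lambda\Omega_{\mathbf z}(f_{\mathbf z,\lambda})\le C\max\{t^{\gamma/\tau},t\}\,n^{-\beta\mu}.\tag{3}$$

For the same $\lambda$ and any $\varepsilon\in(0,\beta)$, Theorem 8 of [2] gives, with confidence $1-C_\varepsilon e^{-t}$, the bound

$$C'\big(\max\{(\log n+t)^{\gamma/\tau},t\}\big)^{(2-\alpha+s)/(2-\alpha)}\,n^{-(\beta-\varepsilon)\mu}.\tag{4}$$

Our theorem implies this with $C_\varepsilon=4$; see Section 5.

From now on, $C$ denotes constants that depend only on $\phi$, $\kappa$ and the constants in the assumptions. Until Section 5 we suppose that $\beta\le1$, the other case being degenerate. Set

$$p=\gamma/\tau,\qquad\delta=\lambda^\beta\le1,\qquad R=\delta/\lambda\ge1.$$

The definition of $\mu$ gives

$$\text{(a)}\quad R^\theta n^{-\min\{p,1\}}\le\delta,\qquad\qquad\text{(b)}\quad \delta^{\alpha-1}/n\le\lambda^s\delta.\tag{5}$$

We use two properties of the loss. First, $\phi$ is nonincreasing on $(-\infty,1]$ and vanishes at $1$, so

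$$0\le\varphi_{\pi(f)}\le\min\{\varphi_f,\phi(-1)\}.\tag{6}$$

By minimality of $f_\phi$, this forces $\varphi_{\pi(f_\phi)}=\varphi_{f_\phi}$ almost surely. We may therefore take $|f_\phi|\le1$.

Second, let $M\ge1$. By convexity, the slopes of $\phi$ on $[-M,M]$ lie between those of its chords over $[-2M,-M]$ and $[M,2M]$. With $L=3^\theta c_4$, Assumption 5(ii) then gives

$$\|\varphi_f-\varphi_h\|_\infty\le LM^{\theta-1}\|f-h\|_\infty\qquad\text{if }|f|,|h|\le M.\tag{7}$$

By Assumption 4, we can fix a nonrandom $f_0=\sum_ia_iK_{(x_i,x_i')}\in\mathcal H^{\rm as}$ such that, with $A=\sum_i|a_i|$,

$$\mathcal E(f_0)+\lambda A\le2c_2\delta,\qquad\text{and hence}\qquad A\le2c_2R.\tag{8}$$

Abbreviate $\Omega=\Omega_{\mathbf z}(f_{\mathbf z,\lambda})$. Our error decomposition is the identity

$$\mathcal E(g_n)+\lambda\Omega=2P+S_1+2S_2+4\mathcal E(f_0)+2\lambda A.\tag{9}$$

Here

$$P=Q_n(g_n)+\lambda\Omega-Q_n(f_0)-\lambda A$$

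is the hypothesis error, and

$$S_1=\mathcal E(g_n)-2\mathcal E_n(g_n)-\lambda\Omega,\qquad S_2=\mathcal E_n(f_0)-2\mathcal E(f_0)$$

make up the sample error. The term $-\lambda\Omega$ in $S_1$ will absorb the discretization error.

## 3. Hypothesis Error

We move each centre of $f_0$ to the nearest pair of sample points. Only a weighted sum of the displacements matters, so no estimate uniform over $\mathcal X$ is required.

**Proposition 9.** *For $t\ge1$, with confidence at least $1-e^{-t}$, we have $P\le Ct^p\delta$.*

*Proof.* For $x\in\mathcal X$, let $\hat x$ be a nearest point among $X_1,\dots,X_n$, and let $d(x)=\min\{1,|x-\hat x|\}$. By antisymmetry and (1), $f_0=\frac12\sum_ia_i(K_{(x_i,x_i')}-K_{(x_i',x_i)})$. Define

$$\hat f=\frac12\sum_ia_i\big(K_{(\hat x_i,\hat x_i')}-K_{(\hat x_i',\hat x_i)}\big),\qquad W=\sum_i|a_i|\big(d(x_i)^\gamma+d(x_i')^\gamma\big).$$

Collecting equal terms shows that $\hat f\in\mathcal H^{\rm as}_{K,\mathbf z}$ and $\Omega_{\mathbf z}(\hat f)\le A$. Assumption 5(i) and $|K|\le\kappa$ give $\|\hat f-f_0\|_\infty\le\max\{c_3,2\kappa\}W$. Both functions are bounded by $\kappa A\le CR$. Hence, by (6), (2) and (7),

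$$P\le Q_n(\hat f)-Q_n(f_0)\le CR^{\theta-1}W.\tag{10}$$

Fix $x$. Assumption 6 and independence give $\mathbb P(d(x)\ge r)\le e^{-c_5nr^\tau}$ for $0<r\le1$, and the probability is zero for $r>1$. So $V=c_5n\,d(x)^\tau$ is stochastically dominated by a standard exponential variable. For $q>0$, since $v^qe^{-v/2}\le q^q$ on $[0,\infty)$,

$$\mathbb EV^q\le\int_0^\infty v^qe^{-v}\,dv\le2q^q.$$

Taking $q=pt$ yields $\|d(x)^\gamma\|_{L^t}\le C(t/n)^p$ for every $x$. By Minkowski's inequality and (8), $\|W\|_{L^t}\le CR(t/n)^p$. By Markov's inequality, $W\le e\|W\|_{L^t}$ with confidence at least $1-e^{-t}$. On this event, (10) and (5a) give $P\le CR^\theta(t/n)^p\le Ct^p\delta$. □

## 4. Sample Error

We need one Bernstein-type inequality for a fixed function. Its proof is Hoeffding's [9].

**Lemma 10.** *Let $\xi(z,z')$ be measurable with $|\xi|\le B$, where $B>0$, and let $r>0$. With confidence at least $1-e^{-r}$,*

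$$U_n\xi-\mathbb E\xi\le\frac{\mathbb E\xi^2}{B}+\frac{3Br}{n}.$$

*Proof.* By scaling, take $B=1$. Let $m=\lfloor n/2\rfloor\ge n/3$. Then $mU_n\xi$ is the average, over all orderings $(j_1,\dots,j_n)$ of $\{1,\dots,n\}$, of the sums $\sum_{i=1}^m\xi(Z_{j_{2i-1}},Z_{j_{2i}})$. Each sum has independent terms. By Jensen's inequality and the bound $e^v\le1+v+v^2$ for $|v|\le1$,

$$\mathbb Ee^{mU_n\xi}\le(\mathbb Ee^\xi)^m\le\exp\big(m(\mathbb E\xi+\mathbb E\xi^2)\big).$$

Now apply Markov's inequality. □

**Proposition 11.** *For $t\ge1$, with confidence at least $1-3e^{-t}$, both $S_1$ and $S_2$ are at most $Ct\delta$.*

*Proof.* *Step 1: a finite class.* Cover $B_1$ by balls of radius $\lambda/(6L)$ as in Assumption 7, and pick a point of $B_1$ in each ball that meets it. This gives a net $N\subset B_1$ of mesh $\lambda/(3L)$ with $\log|N|\le C\lambda^{-s}$. Put

$$\mathcal F=\{\pi(f_0)\}\cup\{\pi(kR\psi):\psi\in N,\ k\in\mathbb Z,\ 1\le k\le1+\phi(0)/\delta\}.$$

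This is a nonrandom set of antisymmetric functions bounded by $1$. Since $\log(1/\delta)\le(\beta/s)\lambda^{-s}$, we have $\log|\mathcal F|\le C\lambda^{-s}$.

*Step 2: the union bound.* Let $h\in\mathcal F$. Then $|\xi_h|\le\phi(-1)$ by (6). Assumption 2 and the inequality $v^\alpha\le1+v$, at $v=\mathcal E(h)/\delta$, give

$$\mathbb E\xi_h^2\le c_1\delta^{\alpha-1}(\mathcal E(h)+\delta).$$

Apply Lemma 10 to $\pm\xi_h$ with

$$B=\max\{2c_1,\phi(-1)\}\,\delta^{\alpha-1},\qquad r=t+\log|\mathcal F|\le Ct\lambda^{-s}.$$

Then $\mathbb E\xi_h^2/B\le(\mathcal E(h)+\delta)/2$, and $3Br/n\le Ct\delta$ by (5b). So, with confidence at least $1-2e^{-t}$,

$$|\mathcal E_n(h)-\mathcal E(h)|\le\tfrac12\mathcal E(h)+Ct\delta\qquad\text{for all }h\in\mathcal F.\tag{11}$$

*Step 3: the term $S_1$.* Comparison with $f=0$ in (2) gives $\lambda\Omega\le\phi(0)$. Hence $k=\lfloor\Omega/R\rfloor+1$ is at most $1+\phi(0)/\delta$. Since $\|f_{\mathbf z,\lambda}\|\le\Omega\le kR$, some $\psi\in N$ lies within $\lambda/(3L)$ of $f_{\mathbf z,\lambda}/(kR)$. Let $h=\pi(kR\psi)\in\mathcal F$. Clipping does not increase distances, so (7) with $M=1$ gives

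$$\|\varphi_{g_n}-\varphi_h\|_\infty\le\frac{kR\lambda}3\le\frac{\lambda\Omega+\delta}3.$$

Replacing $g_n$ by $h$ therefore changes $\mathcal E-2\mathcal E_n$ by at most $\lambda\Omega+\delta$. On the event (11),

$$S_1\le\mathcal E(h)-2\mathcal E_n(h)+\delta\le Ct\delta.$$

*Step 4: the term $S_2$.* Let $w=\varphi_{f_0}-\varphi_{\pi(f_0)}$. By (6), Assumption 5(ii) and (8),

$$0\le w\le B_0:=c_4(1+\kappa A)^\theta\le CR^\theta.$$

Thus $\mathbb Ew^2\le B_0\mathbb Ew$. By Lemma 10 and (5a), $U_nw\le2\mathbb Ew+Ct\delta$ with confidence at least $1-e^{-t}$. If (11) also holds, then

$$S_2=\big[\mathcal E_n(\pi(f_0))-2\mathcal E(\pi(f_0))\big]+\big[U_nw-2\mathbb Ew\big]\le Ct\delta,$$

because $\pi(f_0)\in\mathcal F$ and $\mathcal E(\pi(f_0))\ge0$. □

## 5. Proof of Theorem 8

Let $\beta\le1$. Insert (8) and Propositions 9 and 11 into (9). With confidence at least $1-4e^{-t}$,

$$\mathcal E(g_n)+\lambda\Omega\le C(t^p+t)\delta+8c_2\delta.$$

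Since $\delta=n^{-\beta\mu}$, this proves (3).

Now let $\beta>1$. As $\lambda\to0$, the functions in (8) tend uniformly to $0$ and their excess risks tend to $0$. Hence $\mathcal E(0)=0$, and we may take $f_0=0$ and $A=0$. Then $P\le0$ and $w=0$. The estimates of $P$ and $U_nw$ were the only places where (5a) and $R\ge1$ were used, so the rest of the proof stands when $\mu>0$. (A fraction with zero denominator in $\mu$ is read as $+\infty$.) If $\mu<0$, both (3) and (4) are trivial, since $\mathcal E(g_n)+\lambda\Omega\le\phi(-1)+\phi(0)$ always holds. □

Finally, we recover the statement of [2]. For $\mu>0$ and $t\ge1$, the right side of (3) is at most (4) with $C'=C$, because $(2-\alpha+s)/(2-\alpha)\ge1$. For $t<1$, the confidence level $1-4e^{-t}$ is negative and there is nothing to prove.
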